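# Exponential Rates of Convergence for the Noisy Optimization of Every Continuous Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the maximizer of a function on a cube can be located from sequential noisy evaluations. Basu and Ghosh proposed that, for a sample of a Gaussian process, the probability of missing it by more than $\epsilon$ decays like $\exp(-c\delta_\epsilon^2t)$, where $\delta_\epsilon$ measures the sharpness of the peak. We determine which exponential rates are possible. First, we characterize within a factor of two all error exponents that one algorithm can attain simultaneously over all continuous functions and all $\epsilon$. Second, we show that the median of the iterates of $\xi$-greedy Thompson Sampling converges exponentially fast for every continuous function with a unique maximizer. No passive design and no algorithm with sublinear regret can do so. Third, we find the best dependence on sharpness for Matérn samples. The exponent $c\delta_\epsilon^2$ is attainable when the smoothness $\nu$ exceeds $2$. For $\nu<2$ no algorithm attains it, and the optimal loss is a factor $(\log 1/\epsilon)^{1+o(1)}$.

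## 1. Introduction

Suppose that $f$ is continuous on $\mathcal X=[0,1]^d$ and has a unique maximizer $x_f$. In round $t$ we choose a query $q^t$ and observe
$$y^t=f(q^t)+\zeta^t,$$
where the errors $\zeta^t$ are independent $N(0,\sigma^2)$. After $t$ rounds we report a point $\hat x^t$. When the evaluations are experiments run to tune a system, only the reported point is deployed. A natural measure of risk is then $P_f(\|\hat x^t-x_f\|>\epsilon)$.

Basu and Ghosh (2017) asked how fast this probability decays, and how the speed depends on the shape of $f$. They considered Thompson Sampling mixed with a fraction $\xi$ of uniform queries. For a sample $f$ of a Gaussian process (GP), they stated a bound $Ct^{d/2}\delta_\epsilon^{-d}\exp(-c\delta_\epsilon^2t)$ for the last iterate. Here $\delta_\epsilon$ is the least loss in value at distance more than $\epsilon$ from $x_f$. Their proof needs the smallest eigenvalue of a normalized feature matrix to stay bounded away from zero. That matrix has bounded trace and growing dimension, so the eigenvalue tends to zero. We take up their question and use none of their lemmas.

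Most work on this model concerns regret. This includes the analyses of GP-UCB and Thompson Sampling by Srinivas et al. (2010), Russo and Van Roy (2014), Iwazaki (2025) and Takeno and Iwazaki (2026), and the noiseless rates of Wang et al. (2026). Bubeck et al. (2011) showed that every continuous function can be optimized consistently. Polynomial rates that adapt to the function are known under local smoothness conditions (Bull, 2015; Grill et al., 2015; Wang et al., 2018; Bartlett et al., 2019). To our knowledge, no earlier result gives an exponential rate for every continuous function, or identifies the best dependence of the exponent on $\delta_\epsilon$.

With finitely many arms, exponential rates are classical and uniform sampling already gives one (Audibert et al., 2010). Komiyama et al. (2022) bound the attainable exponents by those of an oracle allocation, and Komiyama et al. (2025) attain that bound up to a constant factor. Our first theorem is the continuum counterpart of these results, and we claim no novelty for its finite-armed case. Infinitely many arms can behave differently. For arms drawn from a reservoir, the best error probability is $\exp(-\Theta(t/\log^2t))$ (Gong and Sellke, 2023).

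The difficulty on a continuum is that a consistent algorithm must eventually accept arbitrarily narrow peaks, and noise can imitate a narrow peak at almost no cost. A grid gives an exponential rate if it is tuned to $f$ and $\epsilon$, but no fixed grid is consistent. We ask for one algorithm that works for all $f$ and $\epsilon$, with constants that may depend on both. This is the viewpoint of universal learning (Bousquet et al., 2021).

Section 2 describes the algorithms and states three theorems. Section 3 collects the lemmas, and Section 4 proves the theorems. Section 5 lists what remains open. The lemmas are proved in the Appendix.

## 2. The Algorithms and The Main Results

### 2.1 Error Exponents and Design Rules

We write $\|x\|$ for the maximum norm on $\mathbb R^d$, $\|h\|_\mu$ for the $L^2(\mu)$ norm, $\langle x\rangle$ for the unit mass at $x$, and $U$ for the uniform distribution on $\mathcal X$. Let $\mathcal U$ be the set of continuous functions on $\mathcal X$ with a unique maximizer. It is dense in $C(\mathcal X)$. For $f\in\mathcal U$ and $0<\epsilon<1/2$, put
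$$f^*=f(x_f),\qquad \Delta(x)=f^*-f(x),\qquad \delta_\epsilon=\inf_{\|x-x_f\|>\epsilon}\Delta(x)>0 .$$

An algorithm may be randomized and may know the budget $t$. It is *anytime* if its queries do not depend on the budget, and *passive* if they do not depend on the observations. It is *consistent at* $f$ if $\hat x^t\to x_f$ in $P_f$-probability, and *consistent* if this holds for all $f\in\mathcal U$. Its *error exponent* is
$$\mathcal E(f,\epsilon)=\liminf_{t\to\infty}-\frac1t\log P_f\big(\|\hat x^t-x_f\|>\epsilon\big).$$

A *design rule* $\mu$ assigns a probability measure $\mu_g$ on $\mathcal X$ to every $g\in\mathcal U$. We think of $\mu_g$ as the places we would query if we believed the function to be $g$. No regularity in $g$ is required. Define
$$I_\mu(f,\epsilon)=\frac1{2\sigma^2}\inf\Big\{\|f-g\|_{\mu_g}^2:\ g\in\mathcal U,\ \|x_g-x_f\|>\epsilon\Big\}.$$

### 2.2 Gaussian Processes and Kernels

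The Matérn kernel of smoothness $\nu>0$ has spectral density $S(\omega)$ proportional to $(\kappa^2+|\omega|^2)^{-\nu-d/2}$, where $\kappa>0$ and $|\cdot|$ is the Euclidean norm. The RBF kernel is proportional to $\exp(-|x-x'|^2/2\ell^2)$. Both have continuous sample paths, and their reproducing kernel Hilbert spaces (RKHS) are dense in $C(\mathcal X)$. For the RBF kernel and for $\nu>2$, the paths have Hölder continuous second derivatives (Da Costa et al., 2023).

We regard a sample $f$ as defined on $\mathbb R^d$, and maximize it over $\mathcal X$. Let $H$ be the RKHS, and let $W$ be the Gaussian isometry on $H$ with $W(k(x,\cdot))=f(x)$. The Cameron–Martin formula (Bogachev, 1998) states that $E[\Phi(f+\psi)e^{-W(\psi)-\|\psi\|_H^2/2}]=E\Phi(f)$ for $\psi\in H$ and measurable $\Phi\ge0$. In particular,
$$E\big[\Phi(f+\psi);\ |W(\psi)|\le w\big]\le e^{w+\|\psi\|_H^2/2}\,E\Phi(f).\tag{1}$$

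### 2.3 $\xi$-Greedy Thompson Sampling

Fix $\xi\in(0,1)$, a working noise variance $\lambda>0$, and a centered GP prior with continuous paths whose RKHS is dense in $C(\mathcal X)$. In round $t$, draw $f^t$ from the posterior and let $x^t$ be a maximizer of $f^t$. Query $x^t$ with probability $1-\xi$, and a uniform point otherwise.

This is the procedure of Basu and Ghosh with fixed hyperparameters and exact posterior draws. As output we take the coordinatewise median of $x^1,\dots,x^t$. Neither the prior nor $\lambda$ needs to be correct.

### 2.4 Following a Design Rule

Let $\mu$ be any design rule. Let $H_0$ be the RKHS of $k_0(x,x')=e^{-|x-x'|^2}$ on $\mathcal X$. Its ball $\mathcal B_m$ of radius $m$ is relatively compact in $C(\mathcal X)$. Choose a finite set $\mathcal G_m\subset\mathcal U$ that comes within uniform distance $1/m$ of every element of $\mathcal B_m$.

For $g\in\mathcal G_m$, fix points $u_{g,1},u_{g,2},\dots$ whose empirical measures converge weakly to $\mu_g$. By equicontinuity there is $A_m<\infty$ such that
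$$\sum_{n\le N}(h-g)^2(u_{g,n})\ge N\big(\|h-g\|_{\mu_g}^2-1/m\big)-A_m\tag{2}$$
for all $N\ge 0$, $h\in\mathcal B_m$ and $g\in\mathcal G_m$. Let $m=m(L)$ tend to infinity so slowly that $(m^2\sqrt L+A_m|\mathcal G_m|)/L\to0$.

> **Algorithm 1.** Run epochs of lengths $L=1,2,\dots$, with $m=m(L)$. Start each epoch with $h=0$ and all points $u_{g,n}$ unused. In round $s$:
>
> 1. Let $g^s$ be the first element of $\mathcal G_m$ with $\|g^s-h\|_\infty\le1/m$. Set $x^s=x_{g^s}$.
> 2. Query the first unused point $q^s$ of the sequence $(u_{g^s,n})_n$, and set $r_s=y^s-g^s(q^s)$.
> 3. Replace $h$ by the projection of $h+L^{-1/2}r_sk_0(q^s,\cdot)$ onto $\mathcal B_m$.
>
> At time $t$, report the coordinatewise median of $x^1,\dots,x^t$.

This algorithm is anytime and does not use $\sigma$. The nets $\mathcal G_m$ are very large, and we make no claim of computational efficiency.

### 2.5 Main Results

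For either algorithm, let $b_t$ be the number of rounds $s\le t$ with $\|x^s-x_f\|>\epsilon$. If the median is more than $\epsilon$ from $x_f$, then $b_t\ge t/2$.

**Theorem 1.**

(a) *For every consistent algorithm there is a design rule $\mu$ such that $\mathcal E(f,\epsilon)\le I_\mu(f,\epsilon)$ for all $f\in\mathcal U$ and all $\epsilon$.*

(b) *For every design rule $\mu$, Algorithm 1 has $\mathcal E(f,\epsilon)\ge\frac12I_\mu(f,\epsilon)$ for all $f\in\mathcal U$ and all $\epsilon$. More generally, for $0<\theta\le1$,*
$$P_f(b_t\ge\theta t)\le\exp\big(-\theta I_\mu(f,\epsilon)\,t+o(t)\big).$$

For the next result define the strictly positive quantity
$$I_\xi(f,\epsilon)=\frac1{2\sigma^2}\min_{0\le a\le\delta_\epsilon}\Big\{(1-\xi)(\delta_\epsilon-a)^2+\xi\int_{\mathcal X}(a-\Delta(x))_+^2\,dx\Big\}.$$

**Theorem 2.**

(a) *For every $f\in\mathcal U$ and every $\epsilon$, the median of $\xi$-greedy Thompson Sampling satisfies*
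$$\frac{I_\xi(f,\epsilon)}{8+\delta_\epsilon^2/\sigma^2}\le\mathcal E(f,\epsilon)\le I_\xi(f,\epsilon).$$
*The upper bound holds for every consistent output computed from the same queries.*

(b) *Suppose a consistent algorithm is passive, or has expected cumulative regret $o(t)$ for every function in $\mathcal U$. Then $\mathcal E(f,\epsilon)=0$ for every $f\in\mathcal U$ and every $\epsilon$.*

**Theorem 3.** *There is one anytime algorithm, with $\mathcal E(f,\epsilon)>0$ for all $f\in\mathcal U$ and all $\epsilon$, that satisfies* (a) *and* (b).

(a) *For almost every sample of an RBF process, or of a Matérn process with $\nu>2$, there is $c(f)>0$ such that*
$$\mathcal E(f,\epsilon)\ge c(f)\,\delta_\epsilon^2\quad\text{for all }\epsilon.$$

(b) *For almost every Matérn sample with $\nu<2$, and every $\beta>0$,*
$$\mathcal E(f,\epsilon)\ge\frac{\delta_\epsilon^2}{(\log1/\epsilon)^{1+\beta}}\quad\text{for all sufficiently small }\epsilon.$$

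*These rates are optimal in the following sense.*

(c) *Every consistent algorithm has $\mathcal E(f,\epsilon)\le\delta_\epsilon^2/(8\sigma^2)$. If $\nu<2$, then for any algorithm whatever, almost every Matérn sample with an interior maximizer satisfies*
$$\liminf_{\epsilon\to0}\ \mathcal E(f,\epsilon)\,\frac{\log(1/\epsilon)}{\delta_\epsilon^2}=0.$$

### 2.6 Discussion

Theorem 1 reduces the sequential problem to a deterministic one. An everywhere positive target exponent is attainable only if it is at most $I_\mu$ for some rule $\mu$, and it is attainable if it is at most $I_\mu/2$. In particular, knowing the budget improves the exponent by at most a factor of two.

The factor of two disappears if we may report a shrinking set. Suppose $I_\mu>0$ everywhere, fix $\theta<1$, and report the smallest ball around the median that holds a fraction $\theta$ of the points $x^s$. By Theorem 1(b), this ball shrinks to $x_f$, and it lies more than $\epsilon$ from $x_f$ with exponent at least $\theta I_\mu$. The proof of Theorem 1(a) applies unchanged to such outputs.

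Theorem 2 shows that both parts of the $\xi$-greedy design are needed. The uniform queries make it costly for the noise to hide the true peak, and the greedy queries make it costly to sustain a false one.

That design does not give an exponent of order $\delta_\epsilon^2$, because $I_\xi\le\xi\delta_\epsilon^2\,U(\Delta<\delta_\epsilon)/(2\sigma^2)$. For $f(x)=-|x-\frac12|$ on $[0,1]$ we have $\delta_\epsilon=\epsilon$ and $I_\xi\sim\xi\epsilon^3/(3\sigma^2)$. At a nondegenerate interior maximum, $\delta_\epsilon^2\asymp\epsilon^4$ and $I_\xi\asymp\epsilon^{4+d}$.

Theorem 3 says when a better design recovers the rate proposed by Basu and Ghosh. It does so for the Matérn-$5/2$ kernel. For the Matérn-$3/2$ kernel, that rate with $c$ independent of $\epsilon$ is impossible even when the kernel is known. A rough path can hide a competing peak at each dyadic distance from its maximizer, and these scales must share one budget.

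## 3. Preliminaries

Constants $c,C$ may change from line to line. The first lemma is the usual change of measure, which goes back to Chernoff (1959). It is used in this form for finitely many arms by Komiyama et al. (2022).

**Lemma 4.** *Suppose an algorithm is consistent at $g$. Let $\mu_g$ be any weak limit point of $t^{-1}E_g\sum_{s\le t}\langle q^s\rangle$. Then $\mathcal E(f,\epsilon)\le\|f-g\|_{\mu_g}^2/(2\sigma^2)$ whenever $f\in\mathcal U$ and $\|x_f-x_g\|>\epsilon$.*

**Lemma 5.**

(a) *Every rule has $I_\mu\le\delta_\epsilon^2/(8\sigma^2)$.*

(b) *If $\mu_g$ does not depend on $g$, or if $\mu_g=\langle x_g\rangle$, then $I_\mu=0$.*

(c) *The rule $\mu_g=(1-\xi)\langle x_g\rangle+\xi U$ has $I_\mu=I_\xi$. Moreover, if a continuous $g$ has a maximizer $x$ with $\|x-x_f\|>\epsilon$, then*
$$\int\min(|f-g|,\delta_\epsilon)^2\,d\big((1-\xi)\langle x\rangle+\xi U\big)\ge2\sigma^2I_\xi(f,\epsilon).$$

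Let $m_s$ and $v_s$ be the posterior mean and variance before round $s$ of Thompson Sampling.

**Lemma 6.** *Fix $\rho,\tau>0$. The number of rounds with $v_s(q^s)>\tau$ is bounded by a deterministic constant. Given any history, the probability that $|f^s-m_s|>\rho$ somewhere on $\{v_s\le\tau\}$ is at most a number $p(\rho,\tau)$, which tends to zero as $\tau\to0$.*

### 3.1 A Multiscale Design Rule

Let $Z_j=2^{-j}\mathbb Z^d\cap\mathcal X$. A *cube of level $j$* is a closed dyadic cube of side $2^{-j}$ in $\mathcal X$. For $f\in\mathcal U$, let $Q_0\supset Q_1\supset\cdots$ be cubes of levels $0,1,\dots$ that contain $x_f$. Let $z_j$ be a vertex of $Q_j$ at which $f$ is largest. All ties are broken by a fixed order.

Let $w_i$ be proportional to $1/(i\log^2(i+1))$, with $\sum_{i\ge1}w_i=1$. Given $g\in\mathcal U$, rank the points of each $Z_j$, $j\ge1$, by decreasing value of $g$. For the point of rank $i$, add mass $w_iw_j/(2\cdot5^d)$ to every point of $Z_{j+1}$ within distance $2^{-j}$ of it. This uses total mass at most $1/2$. Put the rest on $x_g$, and call the resulting probability measure $\pi_g$. Allocation by rank is an idea of Audibert et al. (2010), and Bartlett et al. (2019) use it on trees.

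**Lemma 7.** *Let $\alpha,\eta,b>0$, $j_0\ge1$ and $\omega_j=j^\eta2^{-j\alpha}$. Suppose that for all $j\ge j_0$,*
$$\Delta(z_j)\le\omega_j,\qquad\#\{z\in Z_j:\Delta(z)\le3\omega_j\}\le j^b.\tag{3}$$
*There is $c=c(d,b,j_0)>0$ such that the following holds with $p_J=cJ^{-1-2b}$. If $J\ge j_0$ and $\|f-g\|_{\pi_g}^2\le p_J4^{-J\alpha}$, then $\Delta(x_g)\le3\omega_J$, and every point of $Z_{J+1}\cap Q_J$ has $\pi_g$-mass at least $p_J$.*

Let $\mathcal F_m$ consist of the functions $f\in\mathcal U$ such that:

- all derivatives of order at most two are bounded by $m$;
- the second derivatives are Hölder with exponent $1/m$ and constant $m$;
- $\Delta(x)\ge\|x-x_f\|^2/m$ on $\mathcal X$.

This class is compact in $C(\mathcal X)$. Choose an element of $\mathcal F_m$ nearest to $g$ in $L^2(\pi_g)$, and call its maximizer $x_{g,m}$. If the class is empty, put $x_{g,m}=x_g$.

**Lemma 8.** *There is $C_m$ such that $\Delta(x_{g,m})\le C_m\|f-g\|_{\pi_g}$ for all $f\in\mathcal F_m$ and $g\in\mathcal U$.*

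### 3.2 Sample Paths Near Their Maximum

For smooth kernels the next fact is familiar; see Iwazaki (2025) and the references there.

**Lemma 9.** *Almost every RBF or Matérn sample has a unique maximizer and satisfies $\Delta(x)\ge c(f)\|x-x_f\|^2$ on $\mathcal X$, with $c(f)>0$.*

Now let $f$ be a Matérn sample with $\nu<2$. Let $\mathcal Q_j(K)$ be the set of cubes $Q$ of level $j$ with $\max_Qf\ge f^*-K2^{-j\nu}$, and let $N_j(K)$ be their number.

**Lemma 10.**

(a) *For every integer $r\ge1$, we have $EN_j(K)^r\le C_rK^{rd/\nu}$ for all $j\ge0$ and $K\ge1$.*

(b) *Assign to each cube $Q$ of level $j$ a deterministic $\psi_Q\in H$ with $\|\psi_Q\|_H=1$ and $\|\psi_Q\|_\infty\le A2^{-j\nu}$. Then for $w\ge1$,*
$$P\big(|W(\psi_Q)|>w\text{ for some }Q\in\mathcal Q_j(K)\big)\le C_{A,K}\,e^{-w^2/4}.$$

We will apply this to bumps. Let $3Q$ be the cube concentric with $Q$ and three times as wide. Rescaling one smooth function gives functions $0\le\varphi_Q\le2^{-j\nu}$ that equal $2^{-j\nu}$ on $Q$ and vanish outside $3Q$. Since $\|\varphi\|_H^2$ is proportional to $\int|\hat\varphi|^2/S$, a change of variables gives $c\le\|\varphi_Q\|_H\le C$, uniformly in $j$ and $Q$.

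For a coordinate vector $e$, write $D_jf(z)=f(z+2^{-j}e)-2f(z)+f(z-2^{-j}e)$. Let $M_j$ be the maximum of $|D_{j+1}f(z)|$ over all coordinate directions and all $z\in Z_{j+5}\cap Q_j$.

**Lemma 11.** *The variables $2^{j\nu}M_j$ and $2^{j\nu}\Delta(z_j)$ are bounded in every $L^r$, $r<\infty$, uniformly in $j$.*

## 4. Proofs of the Theorems

### 4.1 Outline

Both algorithms make a guess at $f$ and then query according to the design attached to that guess. A guess with a wrong maximizer must disagree with $f$ on its own design. An online regression inequality shows that persistent disagreement requires atypical noise. The reduction of decision making to online regression is in the spirit of Foster et al. (2021).

The positive parts of Theorem 3 then follow by estimating $I_\mu$ for one explicit rule. For the negative part we add bumps to a sample path at many scales, and show that the perturbed paths remain typical.

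We repeatedly use, for $0<\rho\le1$,
$$(a+b)^2\le(1+\rho)a^2+2b^2/\rho.\tag{4}$$
We also use the event $G_t=\{\sum_{s\le t}(\zeta^s)^2\le Bt\}$, where $B>0$. Markov's inequality gives
$$P(G_t^c)\le2^{t/2}e^{-Bt/(4\sigma^2)}.\tag{5}$$

### 4.2 Proof of Theorem 1

Part (a) follows by choosing one limit point $\mu_g$ in Lemma 4 for each $g$.

For (b), fix $B>0$ and $0<\rho<1/8$. Choose $\tilde f\in H_0$ with $\|f-\tilde f\|_\infty\le\rho$. Put $e_s=(f-g^s)(q^s)$, so that $r_s=\zeta^s+e_s$. Call an epoch *late* if $\tilde f\in\mathcal B_m$ and each of $1/m$, $L^{-1/2}$ and $(m^2\sqrt L+A_m|\mathcal G_m|)/L$ is at most $\rho$. All but finitely many epochs are late.

Consider a late epoch, and let $h^s$ and $h^{s+1}$ be the values of $h$ before and after round $s$. Projection does not increase the distance to $\tilde f$. As in Zinkevich (2003), this gives
$$\|h^{s+1}-\tilde f\|_{H_0}^2\le\|h^s-\tilde f\|_{H_0}^2-2L^{-1/2}r_s(\tilde f-h^s)(q^s)+r_s^2/L .$$
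Summing over the epoch yields $\sum r_s(\tilde f-h^s)(q^s)\le\rho L+\rho\sum r_s^2$. Since $(\tilde f-h^s)(q^s)$ differs from $e_s$ by at most $2\rho$,
$$\sum(\zeta^s+e_s)e_s\le4\rho\sum\big(1+(\zeta^s)^2+e_s^2\big).\tag{6}$$

Next, sum (2) over $g\in\mathcal G_m$, with $N$ the number of times $g$ is used in the epoch. We get
$$\sum\|\tilde f-g^s\|_{\mu_{g^s}}^2\le\sum(\tilde f-g^s)^2(q^s)+2\rho L.$$
Two uses of (4) replace $\tilde f$ by $f$:
$$\sum\|f-g^s\|_{\mu_{g^s}}^2\le(1+\rho)^2\sum e_s^2+10\rho L.\tag{7}$$

Let $T$ be the set of rounds in the late epochs completed by time $t$. It is deterministic and omits $O(\sqrt t)$ of the first $t$ rounds. Put
$$V=\sum_{s\in T}e_s^2,\qquad R=-\sum_{s\in T}\zeta^se_s .$$
Each $e_s$ is determined before $\zeta^s$ is drawn, so $E_f\exp((R-V/2)/\sigma^2)=1$.

Write $I=I_\mu(f,\epsilon)$, which is finite by Lemma 5(a). If $b_t\ge\theta t$, then (7) and the definition of $I$ give
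$$(1+\rho)^2V\ge2\sigma^2I\,\big(\theta t-O(\sqrt t)\big)-10\rho t.$$
On $G_t$, (6) gives $R-V/2\ge(\frac12-4\rho)V-4\rho(1+B)t$. Hence, for large $t$, on the intersection of these events
$$(R-V/2)/\sigma^2\ge\big(\theta I-C(1+B)\rho\big)t,$$
where $C$ does not depend on $B$ or $\rho$. By Markov's inequality and (5),
$$P_f(b_t\ge\theta t)\le e^{-(\theta I-C(1+B)\rho)t}+2^{t/2}e^{-Bt/(4\sigma^2)}.$$
Take exponential rates, let $\rho\to0$, and then let $B\to\infty$. The choice $\theta=1/2$ gives the bound for the median. ∎

### 4.3 Proof of Theorem 2

Fix $B>0$ and $0<\rho<1$, and write $\delta=\delta_\epsilon$. Choose $\tilde f$ in the RKHS $H$ of the prior with $\|f-\tilde f\|_\infty\le\rho$. By Lemma 6, choose $\tau\le\rho\lambda$ so small that $2p(\rho,\tau)^\rho\le e^{-B}$.

Call round $s$ *regular* if $v_s(q^s)\le\tau$ and $|f^s-m_s|\le\rho$ on $\{v_s\le\tau\}$. This is decided before $\zeta^s$ is drawn. By a union bound over subsets of rounds, the second condition fails in at least $\rho t$ rounds with probability at most $2^tp^{\rho t}\le e^{-Bt}$. The first fails a bounded number of times. So for large $t$, outside an event of probability $e^{-Bt}$, at most $2\rho t$ rounds are irregular.

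For every sequence of queries and observations, we have the identity (Zhdanov and Kalnishkan, 2013)
$$\sum_{s\le t}\frac{(y^s-m_s(q^s))^2}{1+v_s(q^s)/\lambda}=\min_{h\in H}\Big\{\sum_{s\le t}(y^s-h(q^s))^2+\lambda\|h\|_H^2\Big\}.$$
Keep only the regular rounds on the left, and take $h=\tilde f$ on the right. With $e_s=(f-f^s)(q^s)$, two uses of (4) give
$$\sum_{s\le t\text{ regular}}(\zeta^s+e_s)^2\le(1+7\rho)\sum_{s\le t}(\zeta^s)^2+10\rho t+4\lambda\|\tilde f\|_H^2.\tag{8}$$

Define
$$Y_s=\begin{cases}\exp\Big(\dfrac{(\zeta^s)^2-(\zeta^s+e_s)^2}{4\sigma^2}\Big)&\text{if $s$ is regular,}\\[2ex] \dfrac1{\sqrt2}\exp\Big(\dfrac{(\zeta^s)^2}{4\sigma^2}-\dfrac{\delta^2}{8\sigma^2}\Big)&\text{otherwise.}\end{cases}$$
Let $u_s=\min(|e_s|,\delta)$. In both cases the expectation of $Y_s$ over $\zeta^s$ is at most
$$e^{-u_s^2/(8\sigma^2)}\le1-\frac{u_s^2}{8\sigma^2+\delta^2}.$$
Given the past and $f^s$, the query has law $(1-\xi)\langle x^s\rangle+\xi U$. By Lemma 5(c), if $\|x^s-x_f\|>\epsilon$, the conditional expectation of $Y_s$ is at most $e^{-\Lambda}$, where
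$$\Lambda=\frac{2\sigma^2I_\xi(f,\epsilon)}{8\sigma^2+\delta^2}.$$
Otherwise it is at most $1$. Therefore $E_f[e^{\Lambda b_t}\prod_{s\le t}Y_s]\le1$.

Suppose $G_t$ holds and at most $2\rho t$ rounds are irregular. Then (8) gives $\prod_{s\le t}Y_s\ge e^{-C(1+B)\rho t}$ for large $t$, with $C$ depending only on $\sigma$ and $\delta$. Hence
$$P_f(b_t\ge\theta t)\le e^{-(\theta\Lambda-C(1+B)\rho)t}+e^{-Bt}+P(G_t^c).$$
As before, this gives $P_f(b_t\ge\theta t)\le e^{-\theta\Lambda t+o(t)}$ for every $\theta\in(0,1]$. Taking $\theta=1/2$ proves the lower bound in (a).

Since $\theta$ and $\epsilon$ are arbitrary, under any $g\in\mathcal U$ the expected empirical measure of the queries converges to $(1-\xi)\langle x_g\rangle+\xi U$. The upper bound now follows from Lemmas 4 and 5(c).

For (b), a passive algorithm allows the same limit point in Lemma 4 for all $g$. Sublinear expected regret forces $\int(g^*-g)\,d\mu_g=0$, and hence $\mu_g=\langle x_g\rangle$. Lemma 5(b) applies in both cases. ∎

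### 4.4 Proof of Theorem 3

Run Algorithm 1 with the rule
$$\mu_g=\tfrac12\pi_g+\tfrac12\sum_{m\ge1}w_m\langle x_{g,m}\rangle .$$
By Theorem 1(b), it suffices to bound $I_\mu$ from below. Since $g(z)\le g(x_g)$, every $z\in\mathcal X$ satisfies
$$\Delta(x_g)\le\Delta(z)+|f-g|(z)+|f-g|(x_g).\tag{9}$$
Given $f\in\mathcal U$ and $\epsilon$, choose a dyadic point $z$ with $\Delta(z)\le\delta_\epsilon/2$. The masses of $z$ and $x_g$ under $\mu_g$ are bounded below uniformly in $g$. So (9) gives $I_\mu(f,\epsilon)>0$.

**Part (a).** By Lemma 9 and the smoothness of the paths, almost every sample lies in some $\mathcal F_m$. Apply (9) with $z=x_{g,m}$, which has mass at least $w_m/2$, and use Lemma 8. We obtain $\Delta(x_g)\le C_m\|f-g\|_{\mu_g}$ for all $g\in\mathcal U$. Hence $I_\mu(f,\epsilon)\ge c(f)\delta_\epsilon^2$.

**Part (b).** Choose $b,\eta>0$ with $\eta d/\nu<b$ and $2b+2\eta<\beta$, and take $\alpha=\nu$. The count in (3) is at most $2^dN_j(3j^\eta)$. Apply Markov's inequality with a high moment from Lemmas 10(a) and 11, and then the Borel–Cantelli lemma. Almost surely, (3) holds from some $j_0$ on.

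Let $J\ge j_0$ be the least integer with $3\omega_J<\delta_\epsilon$. For small $\epsilon$ we have $J>j_0$, so $2^{-J\nu}\ge c\delta_\epsilon J^{-\eta}$. Lemma 9 gives $\delta_\epsilon\ge c(f)\epsilon^2$, and therefore $J\le C\log(1/\epsilon)$.

If $\|x_g-x_f\|>\epsilon$, then $\Delta(x_g)>3\omega_J$. Lemma 7 then forces
$$\|f-g\|_{\pi_g}^2>p_J4^{-J\nu}\ge c\,\delta_\epsilon^2J^{-1-2b-2\eta}.$$
This proves (b), since it is enough to consider rational $\beta$.

**Part (c).** The first claim follows from Theorem 1(a) and Lemma 5(a).

For the second, put $\epsilon_j=3\cdot2^{-j}$ and suppose the claim fails. The quantities $\mathcal E(f,\epsilon_j)$ and $\delta_{\epsilon_j}$ are Borel functions of $f$. By inner regularity there are $c_0>0$, an integer $j_0$, and a compact set $F\subset C(\mathcal X)$ of prior probability $P_0>0$, such that every $f\in F$ has a unique interior maximizer and
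$$\mathcal E(f,\epsilon_j)\ge c_0\,\delta_{\epsilon_j}(f)^2/j\qquad(j\ge j_0).\tag{10}$$
In particular, the algorithm is consistent at every $f\in F$.

*Step 1: a nearly optimal cube at scale $j$.* Let $z_j^\pm=z_j\pm16\cdot2^{-j}e$, where $e$ is the first coordinate vector. For $f\in F$ and large $j$, both points lie in $\mathcal X$. Then
$$\Delta(z_j^+)\le\Delta(z_j^+)+\Delta(z_j^-)\le2\Delta(z_j)+M_{j-5}.$$
Let $Q_j^+$ be a cube of level $j$ containing $z_j^+$. It satisfies
$$3Q_j^+\subset\{x:13\cdot2^{-j}\le\|x-x_f\|\le19\cdot2^{-j}\}.\tag{11}$$
Put $\psi_Q=\varphi_Q/\|\varphi_Q\|_H$. Choose $K\ge1$ by Lemma 11, and then $w$ by Lemma 10(b), so that for all large $j$,
$$P\big(f\in F,\ Q_j^+\in\mathcal Q_j(K),\ |W(\psi_{Q_j^+})|\le w\big)\ge P_0/2 .$$

*Step 2: adding a bump usually keeps the path in $F$.* If $Q\in\mathcal Q_j(K)$, then all maximizers of $f+2K\varphi_Q$ lie in $3Q$. A point belongs to at most $4^d$ of the sets $3Q$ of one level. Applying (1) to each cube and summing gives
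$$\sum_QP\big(f\in F,\ Q\in\mathcal Q_j(K),\ |W(\psi_Q)|\le w,\ f+2K\varphi_Q\notin F\big)\le C\,P\big(0<\operatorname{dist}(f,F)\le2K2^{-j\nu}\big),$$
where the distance is taken in $C(\mathcal X)$. The right side tends to zero.

Put $f_j=f+2K\varphi_{Q_j^+}$, and let $\Omega_j$ be the event that $f\in F$, $Q_j^+\in\mathcal Q_j(K)$ and $f_j\in F$. We have shown that $P(\Omega_j)\ge P_0/4$ for all large $j$.

*Step 3: the scales share one budget.* For $f\in F$, let $\bar\mu_f$ be one limit point as in Lemma 4. On $\Omega_j$, the maximizer of $f_j$ lies in $3Q_j^+$, and by (11) it is more than $\epsilon_j$ from $x_f$. The set $3Q_j^+$ has diameter $\epsilon_j$, and outside it $f_j\le f^*$. Hence $\delta_{\epsilon_j}(f_j)\ge K2^{-j\nu}$.

Apply (10) to $f_j$, and Lemma 4 with $f$ as the alternative:
$$\frac{c_0K^24^{-j\nu}}{j}\le\mathcal E(f_j,\epsilon_j)\le\frac{4K^24^{-j\nu}}{2\sigma^2}\,\bar\mu_f(3Q_j^+).$$
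The annuli in (11) are disjoint. Summing over large $j$ gives $\sum_j\mathbf 1_{\Omega_j}/j\le2/(c_0\sigma^2)$ for every $f$. But $\sum_jP(\Omega_j)/j=\infty$, which is a contradiction. ∎

## 5. Conclusion

Exponential convergence to the maximizer requires only continuity, provided the design is adaptive and keeps exploring. The $\xi$-greedy design meets both requirements, and the median of its iterates converges exponentially fast whether or not the prior is correct. Design rules describe all attainable exponents within a factor of two. For Matérn samples, the proposed exponent $c\delta_\epsilon^2$ is attainable above $\nu=2$ and fails by a logarithmic factor below it.

We do not know whether the factor of two is necessary for point outputs, and we have not determined the best rate at $\nu=2$. Our bounds are asymptotic in $t$ for fixed $f$ and $\epsilon$. Finite-time versions on specific classes, and an efficient algorithm with the rates of Theorem 3, would be useful.

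## Appendix

### Proof of Lemma 4

Let $A$ be the event $\|\hat x^t-x_f\|>\epsilon$. Consistency at $g$ gives $P_g(A)\to1$. The data processing inequality and the chain rule for relative entropy give
$$P_g(A)\log\frac1{P_f(A)}-\log2\le\mathrm{KL}(P_g\|P_f)=\frac1{2\sigma^2}E_g\sum_{s\le t}(f-g)^2(q^s).$$
Divide by $t$ and pass to the subsequence that defines $\mu_g$. ∎

### Proof of Lemma 5

For $\|x-x_f\|>\epsilon$, $0\le a\le\delta_\epsilon$ and $\rho>0$, put
$$g_n=\max\big\{\min(f,f^*-a),\ f^*-a+\rho-n\|\cdot-x\|\big\}.$$
This function has the unique maximizer $x$, and $(g_n-f)(x)=\Delta(x)-a+\rho$. At all other points, $f-g_n\to(a-\Delta)_+$ boundedly as $n\to\infty$.

For (a), take $a=\delta_\epsilon/2$ and $\Delta(x)\le\delta_\epsilon+\rho$. Then $\limsup_n\|f-g_n\|_\infty\le\delta_\epsilon/2+2\rho$, and $\rho$ is arbitrary.

For a constant rule in (b), take $a=0$ and a point $x$ that is not an atom. For the rule $\langle x_g\rangle$, use $g=f(x)-\|\cdot-x\|$.

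For (c), the functions $g_n$ with $\Delta(x)\le\delta_\epsilon+\rho$ show that $I_\mu\le I_\xi$. Conversely, let $g$ have a maximizer $x$ with $\|x-x_f\|>\epsilon$, and put $a'=f^*-g(x)$. Then $(g-f)(x)\ge\delta_\epsilon-a'$, and $f-g\ge a'-\Delta$ everywhere. Let $a$ be the point of $[0,\delta_\epsilon]$ nearest to $a'$. It follows that $\min(|f-g|,\delta_\epsilon)$ is at least $\delta_\epsilon-a$ at $x$, and at least $(a-\Delta)_+$ everywhere. This proves the integral inequality, and with it $I_\mu\ge I_\xi$. ∎

### Proof of Lemma 6

Partition $\mathcal X$ into finitely many sets on which the prior increments have variance at most $\tau/2$. After $n$ queries in one set, the average of those observations predicts every value in the set with mean squared error at most $\tau/2+\lambda/n$ under the working model. So each set receives at most $\lceil2\lambda/\tau\rceil$ queries with $v_s(q^s)>\tau$.

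Given the history, $G=f^s-m_s$ is a centered GP, and the prior is the law of $G$ plus an independent centered process. By Jensen's inequality, the expected modulus of continuity of $G$ at distance $r$ is at most that of the prior, which we call $\varpi(r)$. Continuity of the paths and integrability of their supremum give $\varpi(r)\to0$ as $r\to0$.

The set $\{v_s\le\tau\}$ has an $r$-net of at most $Cr^{-d}$ of its own points. Hence
$$E\sup_{v_s\le\tau}|G|\le\varpi(r)+Cr^{-d}\sqrt\tau .$$
Apply Markov's inequality, let $\tau\to0$, and then let $r\to0$. ∎

### Proof of Lemma 7

Choose $c\le1/2$ so small that two properties hold for every $g$. First, every point of $Z_{j_0}$ has mass at least $c$. Second, if $z\in Z_j$ has rank at most $j^b$, then every point of $Z_{j+1}$ within $2^{-j}$ of $z$, including $z$ itself, has mass at least $p_j$.

Call a point *heavy* if its mass is at least $p_J$. At a heavy point, $|f-g|\le2^{-J\alpha}\le\omega_j$ for all $j_0\le j\le J$. The point $z_{j_0}$ is heavy.

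Suppose that $z_j$ is heavy, with $j_0\le j\le J$. Then $g(z_j)\ge f^*-2\omega_j$. If its rank exceeded $j^b$, the $\lfloor j^b\rfloor$ highest ranked points would be heavy and have $g\ge g(z_j)$. They would then all have $\Delta\le3\omega_j$, and together with $z_j$ they would violate (3).

So $z_j$ has rank at most $j^b$. All points of $Z_{j+1}\cap Q_j$ are therefore heavy, and these include $z_{j+1}$. This completes the induction.

Finally, $x_g$ is heavy and $g(x_g)\ge g(z_J)\ge f^*-2\omega_J$. Hence $\Delta(x_g)\le3\omega_J$. ∎

### Proof of Lemma 8

Constants here depend only on $m$ and $d$. Multilinear interpolation on $Q_j$ has error at most $C4^{-j}$, so $\Delta(z_j)\le C4^{-j}$. By quadratic growth, at most $Cj^{d/2}$ points of $Z_j$ have $\Delta\le3j4^{-j}$. Thus (3) holds throughout $\mathcal F_m$ with $\alpha=2$, $\eta=1$, $b=d$ and a common $j_0$.

Let $f'\in\mathcal F_m$ be the chosen nearest element and $x'=x_{g,m}$ its maximizer. Let $u>0$ be any upper bound for $\|f-g\|_{\pi_g}$. It also bounds $\|f'-g\|_{\pi_g}$. Since $\Delta\le2m$, it suffices to prove $\Delta(x')\le u$ when $u$ is small.

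Put $\gamma=1/m$, and choose $h=2^{-J}$ with $h^{2+\gamma}\le u<(2h)^{2+\gamma}$. For small $u$ we have $u^2\le p_Jh^4$, so Lemma 7 applies to both $f$ and $f'$. Put $\psi=f-f'$ and $\bar u=J^{d+1}u$. Then $|\psi|\le2u/\sqrt{p_J}\le C\bar u$ on the $3^d$ points of $Z_{J+1}\cap Q_J$, and likewise on the corresponding points for $f'$.

Within distance $h$ of $x_f$, the quadratic Taylor polynomial of $\psi$ approximates its values to $Ch^{2+\gamma}$ and its gradient to $Ch^{1+\gamma}$. A quadratic polynomial is determined by its values on those $3^d$ points. By scaling and equivalence of norms,
$$|\psi(x)|+h\|\nabla\psi(x)\|\le C\bar u\qquad\text{for }x\in\mathcal X,\ \|x-x_f\|\le h.$$
The same argument at $x'$ gives $|\psi(x')|\le C\bar u$.

Because $f'(x')\ge f'(x_f)$,
$$\|x'-x_f\|^2/m\le\Delta(x')\le\psi(x_f)-\psi(x').$$
The right side is at most $C\bar u$, so $\|x'-x_f\|\le h$ for small $u$. The gradient bound now gives $\Delta(x')\le C(\bar u/h)\sqrt{m\Delta(x')}$. Therefore
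$$\Delta(x')\le C\bar u^2/h^2\le CJ^{2d+2}h^\gamma u\le u$$
for small $u$. ∎

### Proof of Lemma 9

We use a standard genericity argument. Let $\psi(x)=e^{-|x|^2/2\ell^2}(1,x_1,\dots,x_d)$, with $\ell=1$ in the Matérn case. Its components lie in $H$, and $\|x-x'\|\le C|\psi(x)-\psi(x')|$ on $\mathcal X$.

For fixed continuous $f$, the function $\Psi(v)=\max_{\mathcal X}(f+v\cdot\psi)$ is convex. By Alexandrov's theorem it has a second order expansion at almost every $v$. Fix such a $v$ and a maximizer $x^*$ of $f+v\cdot\psi$. Then $\nabla\Psi(v)=\psi(x^*)$, and for all small $u$ and all $x\in\mathcal X$,
$$(f+v\cdot\psi)(x)+u\cdot\psi(x)\le\Psi(v+u)\le\Psi(v)+u\cdot\psi(x^*)+C|u|^2.$$
Taking $u$ to be a small multiple of $\psi(x)-\psi(x^*)$ proves quadratic growth, and hence uniqueness, for $f+v\cdot\psi$.

By Fubini's theorem there is a deterministic $v$ for which this holds for almost every sample. By the Cameron–Martin formula, the laws of $f$ and $f+v\cdot\psi$ are equivalent. ∎

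### Proof of Lemma 10

*Resampling.* Let $\psi_Q$ be as in (b), and put $W_Q=W(\psi_Q)$. Let $W'$ be an independent standard normal variable. The process $f'=f+(W'-W_Q)\psi_Q$ has the law of $f$ and is independent of $W_Q$.

Suppose $n<|W_Q|\le n+1$ with $n\ge1$, and $|W'|\le1$. Then $\|f-f'\|_\infty\le3An2^{-j\nu}$. So the family $\mathcal Q_j(K)$ of $f$ is contained in the family $\mathcal Q_j(K+6An)$ of $f'$. Now use $P(|W'|\le1)\ge1/2$ and $P(|W_Q|>n)\le2e^{-n^2/2}$, and sum over $n$ and $Q$. For integers $r,w\ge1$ this gives
$$\sum_QE\big[N_j(K)^{r-1};\ Q\in\mathcal Q_j(K),\ |W_Q|>w\big]\le4\sum_{n\ge w}e^{-n^2/2}\,EN_j(K+6An)^r.\tag{12}$$

*Comparison of scales.* Let $a_j(r)=\max_{i\le j}EN_i(1)^r$, which is finite and at least $1$. Let $l\ge0$ be the least integer with $2^{l\nu}\ge K$. If $l\le j$, each cube of $\mathcal Q_j(K)$ lies in a cube of $\mathcal Q_{j-l}(1)$. If $l>j$, then $N_j(K)\le2^{ld}$. In both cases
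$$EN_j(K)^r\le C_rK^{rd/\nu}a_j(r).\tag{13}$$

*Induction on $r$.* Take $\psi_Q=\varphi_Q/\|\varphi_Q\|_H$, and write
$$EN_j(1)^r=\sum_QE\big[N_j(1)^{r-1};\ Q\in\mathcal Q_j(1)\big].$$
By (12) and (13), the part with $|W_Q|>w$ is at most $a_j(r)/2$ if $w$ is large enough. This choice of $w$ depends on $r$ but not on $j$.

For the other part, let $Q\in\mathcal Q_j(1)$. All maximizers of $f+2\varphi_Q$ lie in $3Q$, and its family $\mathcal Q_j(3)$ contains the family $\mathcal Q_j(1)$ of $f$. By (1) and (13), the part with $|W_Q|\le w$ is at most
$$C_r\sum_QE\big[N_j(3)^{r-1};\ x_f\in3Q\big]\le C_r\,a_j(r-1).$$
Taking the maximum over levels up to $j$ gives $a_j(r)\le C_ra_j(r-1)+a_j(r)/2$. Since $a_j(0)=1$, every $a_j(r)$ is bounded in $j$.

Part (a) now follows from (13). Part (b) follows from (a) and from (12) with $r=1$. ∎

### Proof of Lemma 11

Let $h=2^{-i-1}$. The fourth difference $D_{i+1}^2f(z)$ equals $W(\chi)$, where $\chi$ is the same difference of the kernel sections. Up to the normalizing constant of the spectral representation,
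$$\|\chi\|_H^2=\int(2-2\cos(h\,\omega\cdot e))^4S(\omega)\,d\omega\asymp h^{2\nu},$$
$$\|\chi\|_\infty\le\int(2-2\cos(h\,\omega\cdot e))^2S(\omega)\,d\omega\le Ch^{2\nu}.$$
Both estimates follow by rescaling $\omega$, and the second uses $\nu<2$. Thus $\chi/\|\chi\|_H$ satisfies the hypothesis of Lemma 10(b) at level $i$.

For $i\le j$, let $B_{ij}$ be the maximum of $2^{i\nu}|D_{i+1}^2f(z)|$ over all directions and all $z\in Z_{j+5}\cap Q_i$. Note that $Q_i\in\mathcal Q_i(1)$. Apply Lemma 10(b) once for each direction and each position of $z$ within a cube of level $i$. This gives
$$P(B_{ij}>Cw)\le C2^{d(j-i)}e^{-w^2/4},\qquad\text{and so}\qquad\|B_{ij}\|_{L^r}\le C_r\sqrt{j-i+1}.$$

Iterating the identity $D_i=4D_{i+1}+D_{i+1}^2$ gives $D_{j+1}=4^{-j-1}D_0-\sum_{i=0}^j4^{i-j-1}D_{i+1}^2$. Hence
$$2^{j\nu}M_j\le\sup_{[-1,2]^d}|f|+\sum_{i=0}^j2^{-(2-\nu)(j-i)}B_{ij},$$
which is bounded in $L^r$.

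Finally, let $\Pi_if$ be the multilinear interpolant of $f$ on $Z_i$. At a point of $Z_{i+1}\cap Q_i$, the value of $\Pi_if$ is obtained by averaging $f$ over two neighbors in at most $d$ directions in turn. Each averaging changes the value by at most $M_i/2$. So $|\Pi_{i+1}f-\Pi_if|\le dM_i/2$ at these points, and hence on $Q_i$.

Since $f(z_j)\ge\Pi_jf(x_f)$ and $\Pi_if\to f$, we get $\Delta(z_j)\le\frac d2\sum_{i\ge j}M_i$. Minkowski's inequality completes the proof. ∎
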